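# The randomness cost of robustness to adversarial corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many random bits a stochastic bandit algorithm needs in order to tolerate an unknown amount $C$ of adaptive corruption, in the model of Lykouris, Mirrokni and Paes Leme. Deterministic algorithms fail in this model, and the known robust algorithms may randomize in every round. For $K$ arms, horizon $T$ and gaps at least $\varepsilon$, we show that a seed of $O(K\varepsilon^{-2}\log^2T)$ bits suffices for the optimal regret $O(C+\sum_a\log T/\Delta(a))$. A matching lower bound determines the seed length needed for regret $R+O(C)$, up to a constant factor, as a function of $K,T,\varepsilon$ and $R$.

We also prove an analogue of the Lai–Robbins theorem for randomness. On uncorrupted Bernoulli rewards, the least entropy of a robust algorithm is asymptotically $\ln^2T\sum_a1/\mathrm{kl}(\mu(a),\mu^\star)$ times the area above its regret-versus-corruption curve on a log–log plot. This minimum is compatible with asymptotically optimal regret.

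## 1 Introduction

A bandit learner repeatedly selects one of several arms and sees only the reward of that arm. If rewards are stochastic, she has no need for coins, since deterministic algorithms are optimal. If an adaptive adversary chooses the rewards, she is playing matching pennies and needs fresh randomness in nearly every round.

Lykouris, Mirrokni and Paes Leme [LMP18] introduced a model between these extremes: rewards are stochastic, but an adversary may alter them by a total of $C$. Their first algorithm is told $C$ and is deterministic. To become *agnostic* to $C$, they subsample rounds at random, so that the adversary cannot tell which observations matter. This paper determines how much of this secrecy is needed. The following settings illustrate the question.

**Spot checks against click fraud.** A platform that has settled on one ad must occasionally retest the others, in case their early statistics were forged. A botnet that can predict these tests only has to spoil the tested impressions. One would like to know whether every test must be a surprise, or whether a few surprises can protect many scheduled tests.

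**Public recommendations.** A recommender's decisions are visible, and each randomized decision reveals something about its seed. An attacker can provoke exploration by making two options look similar, wait until the seed is exposed, and then strike. It is therefore not obvious that any short seed is safe.

### 1.1 Our contribution

**Our question.** We keep the model of [LMP18] and measure the learner's randomness in two ways. The *seed length* is a hard limit on her random bits over the whole game. The *entropy* is the expected total entropy of her choices, and it is at most the seed length.

**Our results.** The main result (Theorem 4) concerns instances with gaps at least $\varepsilon$. Over essentially the whole range of $R$, the shortest seed that gives expected regret $R+O(C)$ for all $C$ has length
$$\Theta\Big(\frac K{\varepsilon^2}\cdot\log\frac{\varepsilon T}R\cdot\log(\varepsilon^2T)\Big).$$
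For fixed $K$ and $\varepsilon$ and logarithmic $R$, this is $\Theta(\log^2T)$. Without a gap assumption, regret $O(\sqrt{KT}+C)$ takes $\Theta(T\log K)$ bits. Both sides of the result hold in a stronger form.

- **Universal.** Any algorithm can be modified to use $O(K\varepsilon^{-2}\log^2T)$ bits, at the price of a factor $1.01$ and an additive $O(C+1)$ in its regret (Theorem 2).
- **Paid even without corruption.** The lower bound applies to the entropy on uncorrupted input (Theorem 3).

For entropy we also find the leading constant (Theorem 5). For example, if regret may grow like $C^\alpha T^{o(1)}$ with $\alpha\ge1$, the least entropy is
$$(1+o(1))\,\frac{\ln^2T}{2\alpha}\sum_{a\ne a^\star}\frac1{\mathrm{kl}(\mu(a),\mu^\star)}.$$
So no polynomial dependence on $C$ avoids the second logarithm. Section 6 gives a tight bound for high-probability guarantees.

**Our techniques.** Our algorithm plays a leader and checks it through *polls*, each a small sample taken at random times. A majority-vote counter decides when the leader is replaced. Agreement makes the next poll eight times longer, while disagreement shortens it, subject to a floor that doubles after every poll. The floor limits the number of polls to $O(\log T)$ whatever the adversary does. A potential function charges the time spent on wrong leaders to the corruption.

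In the lower bound, the adversary disguises the best arm in the rounds where its probability of being pulled is at least a threshold $\theta$. Only pulls made with probability below $\theta$ are then informative. Integrating over $\log(1/\theta)$ turns a lower bound on their number into a lower bound on entropy.

### 1.2 Related work

The regret bounds of [LMP18] were improved by Gupta, Koren and Talwar [GKT19], Zimmert and Seldin [ZS21], and Hu and Chen [HC25]. The Tsallis-INF algorithm of [ZS21] has the optimal regret $O(C+\sum_a\log T/\Delta(a))$. Its adversarial guarantee forces a seed of $\Omega(T)$ bits (Section 6). Jin and Zhou [JZ27] recently combined the Gaussian Lai–Robbins constant with an $O(C)$ penalty. None of these works treats randomness as a resource.

Closest to our question are results on learners with no secrecy. Liu and Shroff [LS19] show that an attacker who sees the chosen arm can cheaply defeat any low-regret algorithm. Cai and Scarlett [CS21] prove lower bounds for deterministic learners in corrupted Gaussian process bandits, and note the importance of knowing to what extent randomization is needed.

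Limited randomness has also been studied in repeated games [NO00, BF11, HNU15], where the relevant amounts are linear in $T$. Our entropy measure is a version of the strategic entropy of Neyman and Okada [NO00].

We borrow several tools. Subsampling comes from [LMP18], test windows that grow and shrink from Auer and Chiang [AC16], and the counter from Boyer and Moore [BM91]. Selecting a reference arm as a random pull of a base algorithm is an online-to-batch step also used in [JZ27]. Lemma 1 adapts the interval algorithm of Han and Hoshi [HH97], and our change of measure follows [LR85, GMS19].

## 2 Model

**Corrupted stochastic bandits.** There are $K\ge2$ arms and a known horizon $T\ge2$. Arm $a$ has a distribution $\mathcal F(a)$ on $[0,1]$ with mean $\mu(a)$. Let $a^\star$ be a best arm, $\mu^\star=\mu(a^\star)$ and $\Delta(a)=\mu^\star-\mu(a)$. The instance is *$\varepsilon$-separated* if $\Delta(a)\ge\varepsilon$ for all $a\neq a^\star$. Round $t$ proceeds as follows.

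1. Independent rewards $r^t_{\mathcal S}(a)\sim\mathcal F(a)$ are drawn.
2. The adversary sees them, together with all earlier rewards and arms, and chooses $r^t\in[0,1]^K$.
3. The learner selects $a^t$ and observes only $r^t(a^t)$.

The adversary knows the instance and the algorithm, and may randomize. Write $c^t=\max_a|r^t(a)-r^t_{\mathcal S}(a)|$. The adversary is *$C$-corrupted* if $\sum_tc^t\le C$ in every run. The learner is not told $C$.

**Randomness notions.** A learner is a deterministic function of her observations and a private random tape. She has *seed length* $b$ if the tape consists of $b$ fair bits.

Let $w^t(a)$ be the probability of selecting $a$, conditioned on the tape being consistent with the observations so far. The adversary can compute $w^t$. It learns nothing more about $a^t$, because it interacts with the tape only through the selected arms. The learner is thus equivalent to one who announces $w^t$ and samples from it, as in [LMP18]. Her *entropy* is
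$$H=\sum_aH_a,\qquad H_a=\mathbb E\sum_tw^t(a)\ln\frac1{w^t(a)}.$$
The product $\prod_tw^t(a^t)$ is the fraction of seeds consistent with the run, so it is at least $2^{-b}$. Hence $H\le b\ln2$.

**Regret notions.** We use $\mathrm{Reg}=\sum_t\Delta(a^t)$, as in [GKT19]. Its expectation differs by at most $2C$ from the pseudo-regret $\max_a\mathbb E\sum_t(r^t(a)-r^t(a^t))$. Guarantees of the form $R+O(C)$ are therefore the same for both notions.

## 3 The upper bound: Majority of Secret Polls

**Sparse randomness.** Tossing a coin in every round is cheap if the coin almost always lands on the same side. Call a learner *$M$-sparse*, for $M\ge1$, if:

- her randomness consists of at most $2T$ draws, each from a distribution on $\{0,\dots,K\}$ determined by earlier draws and observations; and
- at most $M$ draws are nonzero in every run.

**Lemma 1.** *For $\zeta\in(0,1)$, an $M$-sparse learner can be simulated with seed length $\lceil M\log_2(e+2eKT/M)+\log_2(1/\zeta)\rceil$. Against every instance and adversary, the simulation changes the law of the run by at most $\zeta$ in total variation.*

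It thus suffices to bound the number of exploratory pulls in every run. Complete proofs for this section are in Appendix A.

### 3.1 A single secret poll

We use the INF algorithm, whose pseudo-regret over $n$ steps against an adaptive adversary is at most $2\sqrt{2Kn}$ [ABL14, Section 3]. Given $\varepsilon\in(0,1]$, set $n=\lceil96^2K/\varepsilon^2\rceil$, so that this bound is at most $\varepsilon n/32$.

A *poll with spacing $g$* starts a fresh copy of INF. Each round is independently a *probe* with probability $1/g$. In a probe, INF selects the arm and receives its reward. In any other round we play a given *filler* arm and discard the reward. After $n$ probes the poll returns its *vote* $v$, which is the arm of a uniformly random probe.

**Lemma 2.** *Condition on the history before a poll. Let $\bar c$ be the expected corruption during the poll, and let $D$ be the sum of the gaps of its probes. Then*
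$$\mathbb E D\le\frac{\varepsilon n}{32}+\frac{2\bar c}g,\qquad \mathbb E\Delta(v)\le\frac\varepsilon{32}+\frac{2\bar c}{ng}.$$

### 3.2 Polls that the adversary cannot exhaust

A poll may err with constant probability. Reducing the error of every poll to $1/T$ would cost a third logarithm in the seed. Repeating polls until they agree would let the adversary decide how many are run. The following algorithm avoids both problems.

**Algorithm 1: Majority of Secret Polls.** The parameters are $\varepsilon$ and an integer $h\ge1$. Let $L\geq0$ be the least integer with $nh2^L\ge T$.

1. Run an initial poll with spacing $h$. Its filler is the most recently probed arm, or arm 1 before the first probe. Let the leader $\ell$ be its vote, and set $y=0$.
2. For $i=0,\dots,L-1$, run a poll with spacing $h\,2^i4^y$ and filler $\ell$. Given its vote $v$:
   - if $v=\ell$, increase $y$ by one;
   - if $v\ne\ell$ and $y>0$, decrease $y$ by one;
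   - if $v\ne\ell$ and $y=0$, set $\ell=v$.
3. Play $\ell$ in all remaining rounds.

**Theorem 1.** *Algorithm 1 can be run with seed length $O(K\varepsilon^{-2}(L+1)\log(2+\varepsilon^2T))$ so that, on every $\varepsilon$-separated instance and against every $C$-corrupted adversary,*
$$\mathbb E\,\mathrm{Reg}\le66C+2\varepsilon n(h+L)+1.$$
*If $L=0$, the bound holds on all instances.*

*Proof sketch.* When the leader is wrong, the potential is her gap times the expected length of the next poll. When she is right, the potential is a reserve that decreases exponentially in $y$. Each poll shrinks the expected potential by a factor $3/4$, up to an additive term proportional to the corruption during that poll. ∎

### 3.3 Shortening the seed of any algorithm

Algorithm 1 does not exploit gaps larger than $\varepsilon$. We recover instance-optimal regret by using it only as a fallback.

**Theorem 2.** *For every learner $\mathcal A$ and all $\varepsilon,\eta\in(0,1]$, there is a learner $\mathcal A'$ with seed length $O(K\log^2T/(\eta\varepsilon^2))$ such that, on every $\varepsilon$-separated instance and against every $C$-corrupted adversary,*
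$$\mathbb E\,\mathrm{Reg}(\mathcal A')\le(1+\eta)\,\mathbb E\,\mathrm{Reg}(\mathcal A)+66C+1.$$

*Proof sketch.* Run $\mathcal A$ until it has departed from its most likely arm too often, then switch to Algorithm 1. The probability of switching is at most proportional to the regret of $\mathcal A$, which therefore pays for the fallback. ∎

Take $\mathcal A$ to be Tsallis-INF, whose expected regret is $O(C+\sum_{a\neq a^\star}\log T/\Delta(a))$ when the best arm is unique [ZS21]. We obtain the same bound on $\varepsilon$-separated instances from $O(K\varepsilon^{-2}\log^2T)$ bits.

## 4 The lower bound

The next theorem shows that the seed length in Theorem 1 cannot be improved. Complete proofs for this section are in Appendix B.

**Theorem 3.** *Let $\varepsilon\le1/12$, $A\ge1$ and $1/\varepsilon\le R<\varepsilon T/(728A)$. Suppose a learner has $\mathbb E\,\mathrm{Reg}\le R+AC$ on all $\varepsilon$-separated instances, for all $C$ and all $C$-corrupted adversaries. Then on some $\varepsilon$-separated instance without corruption,*
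$$H\ge\frac{K-1}{1536\,\varepsilon^2}\cdot\ln\frac{\varepsilon T}{728AR}\cdot\ln\frac{\varepsilon^2T}{4A}.$$

*Proof sketch.* Low regret and low entropy together imply that few rounds have $w^t(a)\ge\theta$. The adversary can afford to corrupt all of them. The learner must therefore test arm $a$ with pulls of probability below $\theta$, and she must do so for every $\theta$ at once. ∎

Combining the two sides gives the main result.

**Theorem 4.** *There is an absolute constant $c$ for which the following holds. Let $b^\star$ be the least seed length that guarantees $\mathbb E\,\mathrm{Reg}\le R+66C$ for all $C$ on a given class of instances.*

*(a) For the $\varepsilon$-separated instances, if $\varepsilon\le1/12$ and $c\frac K\varepsilon\ln\frac{\varepsilon T}R\le R\le\frac{\varepsilon T}c$, then*
$$b^\star=\Theta\Big(\frac K{\varepsilon^2}\ln\frac{\varepsilon T}R\,\ln(\varepsilon^2T)\Big).$$

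*(b) For the class of all instances, if $c\sqrt{KT}\le R\le T/c$, then*
$$b^\star=\Theta\Big(\frac{KT^2}{R^2}\ln\frac{R^2}T\Big).$$

Part (b) shows that a gap assumption is unavoidable for a polylogarithmic seed.

## 5 The exact constant: an area law

In this section, instances are Bernoulli with means in $(0,1)$ and a unique best arm. We fix the instance and let $T\to\infty$. A *policy* specifies a learner for each $T$, and $\mathrm{kl}$ denotes binary relative entropy.

Let $\varphi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\varphi(0)=0$ and $\varphi(s)\ge s$. A policy is *$\varphi$-robust* if, for every instance and every $s\in[0,1]$, its worst expected regret against $T^s$-corrupted adversaries is at most $T^{\varphi(s)+o(1)}$. Define
$$\mathrm{Area}(\varphi)=\int_0^1(1-\varphi(s))^+\,ds=\int_0^1\varphi^{-1}(x)\,dx.$$

**Theorem 5.** *On every uncorrupted instance, every $\varphi$-robust policy satisfies*
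$$\liminf_{T\to\infty}\frac H{\ln^2T}\ge\mathrm{Area}(\varphi)\sum_{a\ne a^\star}\frac1{\mathrm{kl}(\mu(a),\mu^\star)}.$$
*There is a $\varphi$-robust policy, given no information about the gaps, for which $H/\ln^2T$ converges to this value on every uncorrupted instance. Its expected regret there is at most $(1+o(1))\sum_{a\neq a^\star}\Delta(a)\ln T/\mathrm{kl}(\mu(a),\mu^\star)$.*

Lai and Robbins [LR85] showed that arm $a$ must be pulled about $\ln T/\mathrm{kl}(\mu(a),\mu^\star)$ times. Theorem 5 says how well those pulls must be hidden. In the optimal policy, the pull at fraction $x$ of the way through them is hidden among about $T^{\varphi^{-1}(x)}$ rounds. The proof is in Appendix C. We do not determine the corresponding constant for seed length.

## 6 Extensions

**High probability.** The guarantees of [LMP18] hold with probability $1-\delta$. For $\mathrm{Reg}$, such a guarantee costs a factor $\log(1/\delta)$ in the seed, and a larger coefficient of $C$ saves a logarithmic factor. The proof is in Appendix D.

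**Theorem 6.** *There is an absolute constant $c$ for which the following holds. Let $\varepsilon\le1/12$, $72\le A\le T^{1/4}$, $\delta\le1/(K\ln T)$ and*
$$\frac{cK\ln(1/\delta)\ln T}{\varepsilon\ln A}\le R\le\frac{\varepsilon T^{1/4}}8.$$
*The least seed length that guarantees $\Pr[\mathrm{Reg}\le R+AC]\ge1-\delta$ for all $C$ on $\varepsilon$-separated instances is*
$$\Theta\Big(\frac{K\ln(1/\delta)\ln^2T}{\varepsilon^2\ln A}\Big).$$

**Corrupted objective.** Pseudo-regret can grow like $\sqrt C$ [ZS21], but not with a short seed. The matching pennies argument of [NO00, BF11] shows this. Take $K=2$ and an integer $C\le T$. In each of the first $C$ rounds, give reward 1 to a less likely arm and 0 to the other. Since $\min(w,1-w)$ is at most half the binary entropy of $w$ in bits, the learner earns at most $b/2$ there in expectation, while some arm earns at least $C/2$. These rounds do not depend on the instance, so we may give that arm mean 1 and the other mean 0. The pseudo-regret is then at least $(C-b)/2$.

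**The role of adaptivity.** Suppose that rewards are binary after corruption and that the adversary ignores the learner's choices. Then Newman's argument [New91] reduces any seed to $O(\log(KT))$ bits. Indeed, by Hoeffding's inequality and a union bound, some set of $O(K^3T^3)$ tapes preserves every expected pull count to within $1/K$ on all $2^{KT}$ reward tables. In this setting, therefore, both the factor $K/\varepsilon^2$ and the second logarithm disappear.

## A Supplementary material on Section 3

In all upper bounds, we let the game continue past round $T$ without corruption until every poll or stage has finished. This can only increase regret and entropy.

**Proof of Lemma 1.** Take $U\in[0,1)$ and maintain an interval containing $U$, initially $[0,1)$. At each draw, split the interval in proportion to the probabilities of the outcomes, and select the piece containing $U$. If $U$ is uniform, this simulates the learner exactly.

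Fix the stochastic rewards and the adversary's coins. The possible runs then correspond to intervals that partition $[0,1)$. Two distinct runs disagree at some draw, so their sequences of draws remain distinct when padded with zeros to length $2T$. With $x=M/(M+2KT)$, the number of runs is at most
$$\sum_{i\le M}\binom{2T}iK^i\le x^{-M}(1+Kx)^{2T}\le(e+2eKT/M)^M.$$
Replacing $U$ by a uniform multiple of $2^{-b}$ changes the probability of each interval by at most $2^{-b}$. Sum over runs and average over what was fixed. ∎

**Proof of Lemma 2.** Let $B^t$ indicate a probe, and let sums range over the rounds of the poll. The reward vector at a probe is fixed before INF draws its arm, so these vectors form an adaptive adversary for INF. Hence
$$\mathbb E\sum_tB^t\big(r^t(a^\star)-r^t(a^t)\big)\le\varepsilon n/32.$$
Given the past, $(B^t,a^t)$ is independent of $(r^t_{\mathcal S},r^t)$. Replacing $r^t$ by $r^t_{\mathcal S}$ therefore turns the left side into $\mathbb ED$, and changes it by at most $2\,\mathbb E\sum_tB^tc^t=2\bar c/g$. Finally, $\mathbb E\Delta(v)=\mathbb ED/n$. ∎

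**Proof of Theorem 1.** We first analyze the algorithm with ideal randomness. Let $C_{\rm in}$ and $C_i$ be the corruption during the initial poll and during poll $i$. Put $W_i=nh2^i$. Let $(\ell,y)$ be the state before poll $i$, or the final state if $i=L$, and define
$$\Phi_i=\begin{cases}W_i\,4^y\,\Delta(\ell)&\text{if }\ell\ne a^\star,\\ W_i\,4^{-y-1}\varepsilon&\text{if }\ell=a^\star.\end{cases}$$

*Step 1: the potential contracts.* Condition on the history before poll $i$, and let $\bar c$ be the conditional mean of $C_i$. Lemma 2 gives
$$\mathbb E\Delta(v)\le\frac\varepsilon{32}+\frac{2\bar c}{W_i4^y}.\tag{1}$$
Suppose $\ell\ne a^\star$. There are four cases.

- If $v=\ell$, then $\Phi_{i+1}=8W_i4^y\Delta(v)$.
- If $v\ne\ell$ and $y>0$, then $\Phi_{i+1}=\Phi_i/2$.
- If $v=a^\star$ and $y=0$, then $\Phi_{i+1}=W_i\varepsilon/2\le\Phi_i/2$.
- If $v\notin\{\ell,a^\star\}$ and $y=0$, then $\Phi_{i+1}=2W_i\Delta(v)$.

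In each case $\Phi_{i+1}\le\Phi_i/2+8W_i4^y\Delta(v)$. By (1) and $\Delta(\ell)\ge\varepsilon$, its conditional mean is at most $\frac34\Phi_i+16\bar c$.

Suppose instead that $\ell=a^\star$. If $v=a^\star$, then $\Phi_{i+1}=\Phi_i/2$. Otherwise $\Delta(v)\ge\varepsilon$, and $\Phi_{i+1}\le2W_i4^{-y}\Delta(v)$ whether or not the leader changes. By (1), the conditional mean is at most $\frac34\Phi_i+4\bar c$.

Thus $\mathbb E\Phi_{i+1}\le\frac34\mathbb E\Phi_i+16\,\mathbb EC_i$. Lemma 2 also gives $\mathbb E\Phi_0\le(\frac14+\frac1{32})\varepsilon nh+2\,\mathbb EC_{\rm in}$. Summing over $i$,
$$\sum_{i=0}^L\mathbb E\Phi_i\le\tfrac98\varepsilon nh+8\,\mathbb EC_{\rm in}+64\sum_{i<L}\mathbb EC_i.\tag{2}$$

*Step 2: the regret.* Poll $i$ has conditional expected length $W_i4^y$, so its fillers cost at most $\mathbb E\Phi_i$. Line 3 costs at most $\mathbb E\Phi_L$, since $W_L\ge T$. The probes of poll $i$ cost at most $\varepsilon n/32+2\,\mathbb EC_i$.

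In the initial poll, the rounds before the first probe cost at most $h$ in expectation. Each probed arm is then played until the next probe, which takes an independent geometric time of mean $h$. By Lemma 2, this poll costs at most $h+\varepsilon nh/32+2\,\mathbb EC_{\rm in}$.

Adding these terms and using (2) gives at most $66C+2\varepsilon n(h+L)$. Separation was used only in the contraction, which is not needed when $L=0$.

*Step 3: the seed.* Encode each round by a draw equal to 0 for a filler and to the selected arm for a probe. Encode each vote by one more draw. The algorithm is then $M$-sparse with $M=(n+1)(L+1)\ge K/\varepsilon^2$. Lemma 1 with $\zeta=1/T$ adds at most 1 to the regret and uses $O(M\log(2+\varepsilon^2T)+\log T)$ bits. The last term is absorbed, since $\log T\le\log(2+\varepsilon^2T)+2\log(1/\varepsilon)$. ∎

**Proof of Theorem 2.** Take $n$ and $L$ from Algorithm 1 with $h=1$. Run $\mathcal A$ by sampling from its distributions $w^t$. Call round $t$ a *departure* if $a^t\neq\arg\max_aw^t(a)$, with ties broken by index. After $M_0=\lceil2n(1+L)/\eta\rceil$ departures, switch to Algorithm 1.

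Let $\sigma$ be the last round played by $\mathcal A$, and put $\rho=\mathbb E\sum_{t\le\sigma}\Delta(a^t)\le\mathbb E\,\mathrm{Reg}(\mathcal A)$. Then
$$M_0\Pr[\text{switch}]\le\mathbb E\sum_{t\le\sigma}\big(1-\max_aw^t(a)\big)\le\mathbb E\sum_{t\le\sigma}\big(1-w^t(a^\star)\big)\le\rho/\varepsilon.$$
Given a switch, the remaining expected regret is at most $66C+2\varepsilon n(1+L)\le66C+\eta\varepsilon M_0$. The total is therefore at most $(1+\eta)\rho+66C$.

Encode the rounds of $\mathcal A$ that are not departures by 0. The combined learner is then $(M_0+(n+1)(L+1))$-sparse. Since $L+1=O(\log T)$, Lemma 1 with $\zeta=1/T$ completes the proof. ∎

## B Supplementary material on Section 4

The lower bounds of Theorems 3, 5 and 6 share the following setup. Instances $\mathcal F$ and $\mathcal F'$ differ only at arm $a$, and $\kappa=\mathrm{KL}(\mathcal F(a)\,\|\,\mathcal F'(a))$. A *disguise* is a possibly randomized map that turns a sample of $\mathcal F'(a)$ into a sample of $\mathcal F(a)$ and moves it by at most $d$. Let $\mathbb P$ be the law of the observations on $\mathcal F$ without corruption.

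Fix integers $0\le t_0<t_1\le T$ and $m\geq0$, and a threshold $\theta\in(0,1]$. A round $t\in(t_0,t_1]$ is *exposed* if $w^t(a)\ge\theta$. Let $X$ be the number of exposed rounds, and put
$$S(\theta)=\mathbb E_{\mathbb P}\sum_{t_0<t\le t_1}w^t(a)\,\mathbf 1[w^t(a)<\theta].$$
When $(t_0,t_1)=(0,T)$, Fubini's theorem gives
$$H_a=\int_0^\infty S(e^{-u})\,du.\tag{3}$$

**Lemma 3.** *There is a $d(t_0+m)$-corrupted adversary on $\mathcal F'$, inducing a law $\mathbb Q$, such that every event $\mathcal E\subseteq\{X\le m\}$ determined by the first $t_1$ observations satisfies*
$$\mathbb P(\mathcal E)\ln\frac1{\mathbb Q(\mathcal E)}\le\kappa S(\theta)+\ln2.$$

*Proof.* The adversary disguises arm $a$ in the first $t_0$ rounds and in the first $m$ exposed rounds. Stop the observations just before the $(m+1)$-st exposed round, or at $t_1$ if there is none. This is a stopping time, because $w^t$ is determined before round $t$. The stopped observations determine $\mathcal E$.

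Up to this time, the conditional laws of the observations under $\mathbb P$ and $\mathbb Q$ differ only when $a$ is pulled in an unexposed round after $t_0$. By the chain rule, the stopped laws have relative entropy at most $\kappa S(\theta)$. Data processing and $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$ give the claim. ∎

**Proof of Theorem 3.**

*Step 1: the instances.* The densities $f_\pm(x)=1\pm6\varepsilon(2x-1)$ on $[0,1]$ are at least $1/2$ and have means $\frac12\pm\varepsilon$. In $\mathcal F$, arm 1 is uniform and all other arms have density $f_-$. Fix $a\ne1$, and obtain $\mathcal F'$ by giving arm $a$ density $f_+$. Both instances are $\varepsilon$-separated, and
$$\kappa\le\int_0^1\frac{(f_--f_+)^2}{f_+}\le96\varepsilon^2.$$
The distribution functions $G_\pm$ differ by at most $3\varepsilon$ and have slope at least $1/2$. Hence $G_-^{-1}\circ G_+$ is a disguise with $d=6\varepsilon$.

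Put $\Lambda=\ln\frac{\varepsilon T}{728AR}$ and $V=\ln\frac{\varepsilon^2T}{4A}$. The hypotheses give $0<\Lambda\le V$. Suppose for contradiction that, on $\mathcal F$,
$$H_a\le\bar H:=\frac{\Lambda V}{1536\,\varepsilon^2}.$$

*Step 2: few rounds are exposed.* Take $(t_0,t_1)=(0,T)$ and $\theta=e^{-u}$ with $u\ge0$. The number $N_a$ of pulls of $a$ satisfies $\mathbb E_{\mathbb P}N_a\le R/\varepsilon\le T/8$. Considering $w>1/e$ and $w\le1/e$ separately shows that
$$\mathbf 1[w\ge\theta]\le ew+\theta^{-1}w\ln(1/w).$$
Hence $\mathbb E_{\mathbb P}X\le eR/\varepsilon+\bar He^u$. Let $m=\lceil4(eR/\varepsilon+\bar He^u)\rceil$ and $\mathcal E=\{X\le m,\ N_a\le T/2\}$. Markov's inequality gives $\mathbb P(\mathcal E)\ge1/2$.

*Step 3: many pulls are unexposed.* The adversary of Lemma 3 has budget $6\varepsilon m\le66R+24\varepsilon\bar He^u$ and achieves $\mathbb Q(\mathcal E)\ge\frac14e^{-192\varepsilon^2S(\theta)}$. On $\mathcal E$, the regret in $\mathcal F'$ is at least $\varepsilon T/2$. The regret guarantee therefore gives
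$$\frac{\varepsilon T}8e^{-192\varepsilon^2S(\theta)}\le91A\max\{R,\ \varepsilon\bar He^u\}.$$
Equivalently, $192\varepsilon^2S(e^{-u})\ge\min\{\Lambda,U-u\}$, where $U=\ln\frac T{728A\bar H}$.

*Step 4: integration.* Since $192/728>1/4$,
$$U\ge V-\ln(\Lambda V/8)\ge V-\ln(V^2/8)>V/2.$$
The last inequality holds because $V/2-\ln(V^2/8)$ is minimized at $V=4$, where it is positive. For $0\le v\le V$ we have $\min\{\Lambda,v\}\ge\Lambda v/V$. So (3) yields
$$192\varepsilon^2H_a\ge\int_0^U\min\{\Lambda,v\}\,dv>\int_0^{V/2}\frac{\Lambda v}V\,dv=\frac{\Lambda V}8.$$
This contradicts $H_a\le\bar H$. Summing over the $K-1$ choices of $a$ proves the theorem. ∎

**Proof of Theorem 4.** Take $c$ sufficiently large.

(a) Apply Theorem 1 with $h=\lfloor R/(8\varepsilon n)\rfloor\ge1$. Then $nh\ge R/(16\varepsilon)$, so $L+1=O(\ln(\varepsilon T/R))$. We have $2\varepsilon nh\le R/4$, and the lower bound on $R$ gives $2\varepsilon nL+1\le3R/4$. This proves the upper bound.

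For the lower bound, apply Theorem 3 with $A=66$. Both $\varepsilon T/R$ and $\varepsilon^2T$ are at least $c$, so the constants inside the logarithms cost only a constant factor.

(b) For the upper bound, take $\varepsilon=R/(8T)$ and $h=\lceil T/n\rceil$. Then $n\le T$, $nh\le2T$ and $L=0$. Theorem 1 gives regret at most $66C+R/2+1\le66C+R$ on all instances, with the claimed seed length.

For the lower bound, apply Theorem 3 with $A=66$ and $\varepsilon=728eAR/T$. Its first logarithm equals 1, and its second is at least $\ln(R^2/T)$. ∎

## C Supplementary material on Section 5

**Proof of Theorem 5, lower bound.** Fix $a\neq a^\star$ and $\mu'\in(\mu^\star,1)$. Let $\mathcal F'$ give arm $a$ mean $\mu'$. Changing a 1 to a 0 with probability $1-\mu(a)/\mu'$ is a disguise with $d=1$.

Fix $s\geq 0$ and $\eta>0$ with $\varphi(s+\eta)<1$. Apply Lemma 3 with $(t_0,t_1)=(0,T)$, $\theta=T^{-s}$, $m=\lfloor T^{s+\eta}\rfloor$ and $\mathcal E=\{X\le m,\ N_a\le T/2\}$.

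Since $\varphi(0)=0$, we have $\mathbb E_{\mathbb P}N_a\le T^{o(1)}$ and $\mathbb E_{\mathbb P}X\le\mathbb E_{\mathbb P}N_a/\theta\le T^{s+o(1)}$. Thus $\mathbb P(\mathcal E)\to1$. Robustness on $\mathcal F'$ gives $\mathbb Q(\mathcal E)\le T^{\varphi(s+\eta)-1+o(1)}$. Using Lemma 3 and then letting $\eta\downarrow0$ and $\mu'\downarrow\mu^\star$, we obtain
$$\liminf_{T\to\infty}\frac{S(T^{-s})}{\ln T}\ge\frac{1-\varphi(s)}{\mathrm{kl}(\mu(a),\mu^\star)}.$$
By (3), $H_a/\ln^2T=\int_0^\infty S(T^{-s})/\ln T\,ds$. Apply Fatou's lemma and sum over $a$. ∎

The upper bound uses a tail estimate in the spirit of the subsampling lemma of [LMP18]. Consider a stretch of rounds, delimited by stopping times, in which each round is a probe with probability $1/g$. Let $C'$ be its total corruption and $Z$ the corruption in its probes. For $\lambda,x>0$,
$$\Pr\big[\lambda Z\ge(e^\lambda-1)C'/g+x\big]\le e^{-x}.\tag{4}$$
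Indeed, $1+(e^{\lambda c}-1)/g\le\exp((e^\lambda-1)c/g)$ for $c\in[0,1]$. The running value of $\exp(\lambda Z-(e^\lambda-1)C'/g)$ is therefore a supermartingale, and Markov's inequality applies.

**Proof of Theorem 5, upper bound.** Set
$$k=(\ln T)^{1/3},\quad\lambda=(\ln T)^{2/3},\quad J=\lceil k\rceil,\quad N=\lceil\ln^2T\rceil,\quad g_j=\big\lceil e^\lambda T^{\varphi^{-1}(j/k)}\big\rceil.$$
Since $\varphi^{-1}(x)\le x$, we have $g_j\le2e^{(j+1)\lambda}$.

The policy pulls each arm $N_0=\lceil(\ln T)^{3/4}\rceil$ times and takes the empirically best arm as the leader $\ell$. It then runs stages $j=1,\dots,J$ as follows, and afterwards plays the final leader.

1. Play $\ell$ for $Ng_j$ rounds. Its *score* $z$ is its average reward in these rounds.
2. Test each $a\ne\ell$ in turn. In every round, probe $a$ with probability $1/g_j$ and otherwise play $\ell$. After $i$ probes with total reward $Y_i$, put $x_i=(Y_i+k)/i$. Dismiss $a$ if $x_i<z$ and $i\,\mathrm{kl}(x_i,z)\ge\lambda+\ln N$. If $a$ survives $N$ probes, end its test and give it score $Y_N/N$.
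3. Make the arm with the highest score the leader.

Let $p_j$ be the probability that $\ell\ne a^\star$ before stage $j$, with $p_{J+1}$ referring to the final leader. Throughout, $T$ is large in terms of the instance.

*Step 1: one stage.* Suppose $C\le g_je^{-\lambda}$, and condition on the history before stage $j$. By (4), the corruption $Z$ in its probes is less than $k$, except with probability $e^{1-\lambda k}=e/T$. Corruption changes $z$ by at most $1/N$.

The uncorrupted probe rewards of each arm are i.i.d., since probes are chosen independently of the current rewards. Let $\Delta_{\min}$ be the smallest positive gap. By Hoeffding's inequality, outside a further event of probability $T^{-\omega(1)}$, every score is within $\Delta_{\min}/3$ of its arm's mean.

When these events hold, $a^\star$ is the next leader unless it is dismissed. Dismissal requires $\ell\ne a^\star$, and hence $z<\mu^\star$. The uncorrupted average $\bar x_i$ of the probes of $a^\star$ is at most $x_i$. So dismissal implies, for some $i\le N$,
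$$\bar x_i<\mu^\star\quad\text{and}\quad i\,\mathrm{kl}(\bar x_i,\mu^\star)\ge\lambda+\ln N.$$
By the Chernoff bound and a union bound, this has probability at most $e^{-\lambda}$. Therefore
$$p_{j+1}\le e^{-\lambda}p_j+\xi,\tag{5}$$
where $\xi=3/T$ in general and $\xi=T^{-\omega(1)}$ if $C=0$.

*Step 2: robustness.* Stage $j$ has conditional expected length at most $KNg_j$. The expected regret from playing leaders is thus at most
$$\sum_{j\le J}2KNe^{(j+1)\lambda}p_j+Tp_{J+1}.\tag{6}$$
If $C=T^s$, then (5) holds for all $j\ge j_0:=\lceil k\varphi(s)\rceil+1$. Hence $p_j\le e^{-\lambda(j-j_0)}+2\xi$ for every $j\le J+1$, the claim being trivial for $j\le j_0$. It follows that (6) is at most $T^{\varphi(s)+o(1)}$. The initial pulls and the probes number at most $KN_0+JKN=T^{o(1)}$. So the policy is $\varphi$-robust.

*Step 3: regret without corruption.* Now $p_1\le e^{-\Omega(N_0)}\le e^{-3\lambda}$. By (5), $p_j\le e^{-(j+2)\lambda}+T^{-\omega(1)}$, so (6) is $o(1)$.

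Let $\nu_j(a)$ be the expected number of probes of $a$ in stage $j$. Then $\nu_j(a^\star)\le Np_j=o(1)$. For $a\ne a^\star$, fix $0<\eta<\Delta(a)/2$ and put
$$i^\star=\Big\lceil\frac{\lambda+\ln N}{\mathrm{kl}(\mu(a)+\eta,\ \mu^\star-\eta)}\Big\rceil.$$
Think of the $N$ potential probe rewards of $a$ as drawn in advance, and note that $k/i^\star\to0$. Except with probability $e^{-\Omega(\lambda)}$, we have $\ell=a^\star$, $z\ge\mu^\star-\eta$ and $x_{i^\star}\le\mu(a)+\eta$. In that case $a$ is dismissed within $i^\star$ probes, so $\nu_j(a)\le i^\star+Ne^{-\Omega(\lambda)}$. Since $\eta$ is arbitrary, uniformly in $j$,
$$\nu_j(a)\le\frac{(1+o(1))\,\lambda}{\mathrm{kl}(\mu(a),\mu^\star)}.$$
The regret bound follows from $J\lambda=(1+o(1))\ln T$ and $N_0=o(\ln T)$.

*Step 4: entropy without corruption.* The state of the policy is determined by its observations, and only test rounds are randomized. A test round of stage $j$ has entropy at most $(1+\ln g_j)/g_j$ and is a probe with probability $1/g_j$. Hence
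$$H\le\sum_{j\le J}(1+\ln g_j)\sum_a\nu_j(a).$$
Since $\ln g_j\le\varphi^{-1}(j/k)\ln T+\lambda+1$,
$$\lambda\sum_{j\le J}(1+\ln g_j)\le\ln^2T\cdot\frac1k\sum_{j\le J}\varphi^{-1}(j/k)+o(\ln^2T).$$
The Riemann sum converges to $\mathrm{Area}(\varphi)$, which completes the proof. ∎

## D Supplementary material on Section 6

**Proof of Theorem 6, upper bound.** Put $\gamma=\lfloor A/36\rfloor\ge2$, $L=\lceil\log_\gamma T\rceil$ and $\delta'=\delta/(8L)$. Let $n=\lceil c'K\varepsilon^{-2}\ln(K/\delta')\rceil$ for a large constant $c'$. The hypothesis on $\delta$ gives $\ln(K/\delta')=O(\ln(1/\delta))$.

Run polls $i=0,\dots,L-1$ with $n$ probes and spacing $\gamma^i$, using Exp3.P in place of INF. With probability $1-\delta'$, Exp3.P has realized regret $O(\sqrt{nK\ln(K/\delta')})$ against an adaptive adversary [BC12, Theorem 3.3].

Poll 0 has no fillers. The fillers *following* poll $i$ are those of poll $i+1$, or all remaining rounds if $i=L-1$. If some arm received more than half the probes of poll $i$, these fillers play that arm. Otherwise they cycle through the list of its $n$ probed arms.

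Let $D_i$ be the sum of the gaps of the probes of poll $i$, and $C_i$ the corruption during that poll. We use four events, each failing with probability at most $\delta'$:

- the Exp3.P guarantee;
- Azuma's bound on the stochastic noise in the probes;
- inequality (4) with $\lambda=1$ and $x=\ln(1/\delta')$;
- the Chernoff bound that the poll lasts at most $2n\gamma^i$ rounds.

With probability $1-\delta/2$ they hold for all polls. Then $D_i\le\varepsilon n/4+4C_i/\gamma^i$, and at most $2n\gamma^{i+1}$ fillers follow poll $i$.

If $D_i<\varepsilon n/2$, then $a^\star$ received more than half the probes, and the following fillers cost nothing. Otherwise $D_i\le8C_i/\gamma^i$. A majority arm has gap at most $2D_i/n$, and one pass through the list costs $D_i$. So the following fillers cost at most $4\gamma^{i+1}D_i\le32\gamma C_i$. Altogether,
$$\mathrm{Reg}\le L\varepsilon n/2+(8+32\gamma)C\le R+AC.$$
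The learner is $nL$-sparse, and Lemma 1 with $\zeta=\delta/2$ gives seed length $O(nL\log T)$. ∎

**Proof of Theorem 6, lower bound.** Use the instances from the proof of Theorem 3, and fix $a\ne1$. Let $B=\lceil15A\rceil$. For each $m=\lceil\sqrt T\rceil B^i$ with $i\geq0$ and $Bm\le T$, apply Lemma 3 with
$$(t_0,t_1)=(m,Bm),\qquad\theta=\frac{8R}{\varepsilon m}\le T^{-1/4}.$$
Let $\mathcal E$ be the event that $X\le m$ and that $a$ is pulled at most $R/\varepsilon$ times by round $Bm$.

Under $\mathbb P$, the second condition fails with probability at most $\delta$. The sum of $w^t(a)$, stopped when the number of pulls of $a$ first exceeds $R/\varepsilon$, has mean at most $2R/\varepsilon$. If only the first condition fails, this sum is at least $\theta m=8R/\varepsilon$. Hence $\mathbb P(\mathcal E)\ge3/4-\delta\ge1/2$.

The adversary has budget $C=12\varepsilon m$. On $\mathcal E$, the regret in $\mathcal F'$ is at least $\varepsilon Bm-R>R+AC$, so $\mathbb Q(\mathcal E)\le\delta$. Lemma 3 gives
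$$S(\theta)\ge\frac{\ln(1/(4\delta))}{192\,\varepsilon^2}=\Omega\big(\varepsilon^{-2}\ln(1/\delta)\big).$$
The interval $(m,Bm]$ therefore contributes at least $S(\theta)\ln(1/\theta)=\Omega(\varepsilon^{-2}\ln(1/\delta)\ln T)$ to $H_a$. These intervals are disjoint, and there are $\Omega(\ln T/\ln A)$ of them. Summing over intervals and arms completes the proof. ∎
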